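# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONSISTENCY OF CONDITIONAL $U$-STATISTICS

Claude

*Autonomous unpublished manuscript*

We determine which real weights make a conditional $U$-statistic consistent in $r$th mean for all kernels with a finite $r$th moment. The criterion holds for every degree, every $1\le r<\infty$ and every design distribution, and the weights need not be nonnegative, bounded or local. It strictly weakens the sufficient conditions of Stute (1994), and in degree one it completes the partial converse of Stone (1977). Applications to data-driven nearest neighbor weights and to nonparametric discrimination are given.

*AMS subject classifications.* Primary 62G05; secondary 62G08, 62G20.

*Key words and phrases.* Conditional $U$-statistics, universal consistency, Stone's theorem, signed weights, nonparametric discrimination.

**1. Introduction and main results.** Conditional $U$-statistics were proposed by Stute (1991), and Stute (1994) extended to them the consistency theorem of Stone (1977). The purpose of this paper is to replace the hypotheses of that theorem by conditions which are also necessary.

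Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. in $\mathbb R^{d+s}$, let $\mu$ be the law of $X_1$, and put $\nu=\mu^{\otimes k}$. For a Borel kernel $h$ of degree $k$, the function
$$m(\mathbf x)=\mathbb E[h(Y_1,\dots,Y_k)\mid (X_1,\dots,X_k)=\mathbf x]$$
is estimated by
$$m_n(\mathbf x)=\sum_\pi W_{\pi n}(\mathbf x)h(Y_\pi).$$
Here $\pi$ runs through the $k$-tuples of distinct elements of $\{1,\dots,n\}$, and $Y_\pi=(Y_{\pi_1},\dots,Y_{\pi_k})$. Let $\mathbf X=(X_1^0,\dots,X_k^0)$ have law $\nu$ and be independent of the data. Except in Theorem 1.4, the weights are real measurable functions of $\mathbf x$, of $X_1,\dots,X_n$ and of an independent randomization $\xi$. We abbreviate $W_{\pi n}(\mathbf X)$ to $W_\pi$.

Fix $1\le r<\infty$. The weights are *$r$-consistent at $\mu$* if
$$\mathbb E|m_n(\mathbf X)-m(\mathbf X)|^r\to0\tag{1.1}$$
for every law of $(X_1,Y_1)$ with first marginal $\mu$ and every $h$ with $\mathbb E|h(Y_1,\dots,Y_k)|^r<\infty$. They are *universally $r$-consistent* if this is so for every $\mu$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_r$ for the $\mathcal L_r$-norm and $|\cdot|_p$ for the $\ell_p$-norm of a finite array.

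Stute [(1994), Theorem 1.1] derives (1.1) from five conditions, in which the limits are in probability:

(i) $\mathbb E\sum_\pi|W_\pi|f(X_\pi)\le C\,\mathbb Ef(\mathbf X)$ for all $f\ge0$ and $n\ge n_0$.

(ii) $D_n:=\sum_\pi|W_\pi|\le D$ almost surely, for a constant $D$.

(iii) $\sum_\pi|W_\pi|1_{\{\|X_\pi-\mathbf X\|>\varepsilon\}}\to0$ for every $\varepsilon>0$.

(iv) $\sum_\pi W_\pi\to1$.

(v) $Q_n:=\sum|W_\pi W_\sigma|\to0$, where the sum is over all pairs $\pi,\sigma$ with a common index.

For $k=1$, Stone (1977) also proved a partial converse. It characterizes the probability weights that are consistent for all $r$ simultaneously, but it characterizes neither signed weights nor consistency for a given $r>1$. The later versions in Györfi, Kohler, Krzyżak and Walk (2002) and Dombry, Modeste and Pic (2023) retain (i). The closest recent work is Györfi, Pestov, Walk and Weiss (2026), on nearest neighbor (NN) regression in metric spaces with $k=1$ and $r=2$. They weaken (i) in exchange for higher moments and find the exact condition for the variance term. For $k\ge2$, Dony and Mason (2008) and Derumigny (2019) treat kernel weights under regularity assumptions. We know of no earlier criterion for general real weights, even when $k=1$.

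Our conditions involve partial sums of the weights. Let $K=\{1,\dots,k\}$. For $A\subset K$, let $I_A$ be the set of families $\mathbf i=(i_j)_{j\in A}$ of distinct elements of $\{1,\dots,n\}$. For $f\in\mathcal L_r(\nu)$ define the random array
$$S_Af=\Bigg(\sum_{\pi:\ \pi_j=i_j\text{ for all }j\in A}W_\pi f(X_\pi)\Bigg)_{\mathbf i\in I_A}.$$
For $A=\varnothing$ it has the single entry $Sf:=\sum_\pi W_\pi f(X_\pi)$. Put
$$p=\min(r,2),\qquad C_n(A)=\sup\big\{\big\|\,|S_Af|_p\big\|_r:\ \|f\|_r\le1\big\}\in[0,\infty],$$
and consider the following conditions:

(a) $\limsup_nC_n(A)<\infty$ for every $A\subset K$.

(b) $Sg\to g(\mathbf X)$ in $\mathcal L_r$ for every bounded Lipschitz function $g$.

(c) $|S_Ag|_2\to0$ in $\mathcal L_r$ for every bounded Lipschitz function $g$ and every $A\ne\varnothing$.

Like (i)–(v), they involve neither the responses nor the kernel. Our main result is the following.

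THEOREM 1.1. *Let $k\ge1$, $1\le r<\infty$ and $\mu$ be arbitrary. Real weights are $r$-consistent at $\mu$ if and only if* (a), (b) *and* (c) *hold. In that case* (b) *and* (c) *hold for all $g\in\mathcal L_r(\nu)$.*

Conditions (i)–(v) imply (a)–(c), so Stute's theorem is a special case. The gap is wide: for $r=2$ and $k\ge2$, universally consistent weights may violate (i), (ii), (iii) and (v) at once (Example 2.6). In general no nonempty set $A$ can be omitted from (a) or from (c) (Example 2.7).

Condition (a) comes from a two-sided finite-sample bound. Let $C_n$ be the supremum of $\|m_n(\mathbf X)\|_r$ over all laws with first marginal $\mu$ and all kernels with $\|h(Y_1,\dots,Y_k)\|_r\le1$.

THEOREM 1.2. *There is a constant $c=c(k,r)$ such that, for all $n\ge k$, all $\mu$ and all weights,*
$$\max_AC_n(A)\le C_n\le c\max_AC_n(A).\tag{1.2}$$
*If $r=1$, then $C_n=C_n(K)$. If $\mu$ has no atoms, or if the weights are nonnegative, then $C_n=C_n(\varnothing)$.*

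Thus for $r=1$ condition (a) is exactly (i), which is therefore necessary whatever the signs of the weights. For atomless $\mu$ and any $r$, condition (a) reduces to

(i$_r$) $\mathbb E\big|\sum_\pi W_\pi f(X_\pi)\big|^r\le C\,\mathbb E|f(\mathbf X)|^r$ for all $f\in\mathcal L_r(\nu)$ and $n\ge n_0$.

For nonnegative weights the whole criterion takes a familiar form.

COROLLARY 1.3. *Nonnegative weights are $r$-consistent at $\mu$ if and only if* (i$_r$), (iii) *and* (v) *hold and $\sum_\pi W_\pi\to1$ in $\mathcal L_r$.*

The advantage of (i$_r$) over (i) is that for $r>1$ it is often automatic. To break ties, give $X_1,\dots,X_n,X_1^0,\dots,X_k^0$ independent uniform marks $\xi_1,\dots,\xi_n,\xi_1^0,\dots,\xi_k^0$. Let $R_j(t)$ be the rank of $t$ when the pairs $(\|X_t-X_j^0\|,|\xi_t-\xi_j^0|)$, $1\le t\le n$, are ordered lexicographically. Put $R(\pi)=(R_1(\pi_1),\dots,R_k(\pi_k))$. Call the weights *monotone* if
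$$W_\pi\ge W_\sigma\ge0\quad\text{whenever }R(\pi)\le R(\sigma)\text{ coordinatewise}.$$
Window weights, NN weights and weights built from a nonincreasing kernel of the distances are monotone, however their smoothing parameters are selected.

THEOREM 1.4. *Let $r>1$ and $h(Y_1,\dots,Y_k)\in\mathcal L_r$. For monotone weights,* (ii)–(v) *imply* (1.1). *This remains true if the weights also depend on $Y_1,\dots,Y_n$.*

For instance, put equal weights, summing to 1, on
$$\{\pi:R_j(\pi_j)\le\kappa_j\text{ for all }j\},\tag{1.3}$$
where $\kappa_j\in\{k,\dots,n\}$ are any measurable functions of $\mathbf X$ and the data. Then (1.1) holds for $r>1$ as soon as $\kappa_j\to\infty$ and $\kappa_j/n\to0$ in probability. Such weights can violate (i), and the conclusion can fail for $r=1$ (Example 2.8).

The proofs of Theorems 1.1 and 1.2, of Corollary 1.3 and of Theorem 3.1 below apply unchanged when the $X_i$ take values in a complete separable metric space.

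**2. Proofs.** We first put all estimation problems on one probability space. Let $\mathcal G=\sigma(\mathbf X,\xi,X_1,X_2,\dots)$. Let $U_1,U_2,\dots$ be i.i.d. with the uniform law $\lambda$ on $[0,1)$, independent of $\mathcal G$. For $H\in\mathcal H:=\mathcal L_r(\nu\otimes\lambda^{\otimes k})$ set
$$TH=T_nH=\sum_\pi W_\pi H(X_\pi,U_\pi),\qquad\bar H(\mathbf x)=\int H(\mathbf x,u)\,du.$$

Every law with first marginal $\mu$ is the law of $(X_1,\phi(X_1,U_1))$ for a Borel map $\phi$ [Kallenberg (2002), Lemma 3.22]. With $H(\mathbf x,u)=h(\phi(x_1,u_1),\dots,\phi(x_k,u_k))$ we get $m_n(\mathbf X)=TH$ and $m=\bar H$. Every $H\in\mathcal H$ arises in this way, since $\phi$ may be a Borel isomorphism of $\mathbb R^d\times[0,1)$ onto $\mathbb R^s$. Hence $C_n$ is the norm of $T:\mathcal H\to\mathcal L_r$, and $r$-consistency means that
$$\|T_nH-\bar H(\mathbf X)\|_r\to0\tag{2.1}$$
for all $H\in\mathcal H$.

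For fixed $n$, convergence $H_l\to H$ in $\mathcal H$ implies $TH_l\to TH$ in probability. By Fatou's lemma,
$$\|TH\|_r\le\liminf_l\|TH_l\|_r.\tag{2.2}$$

Constants denoted by $c$ may change from line to line. The first lemma is a variant of the moment inequalities of Giné, Latała and Zinn (2000). What matters for us is that all the functions on its right side are evaluated at the same point.

LEMMA 2.1. *Let $A\neq\varnothing$. Let $\varphi=(\varphi_{\mathbf i})_{\mathbf i\in I_A}$ be nonrandom functions in $\mathcal L_r([0,1)^A)$ which integrate to zero in each variable. Then, with $c=c(k,r)$,*
$$\mathbb E\Big|\sum_{\mathbf i}\varphi_{\mathbf i}(U_{\mathbf i})\Big|^r\le c\int|\varphi(u)|_p^r\,du.$$

PROOF. Let $\psi_t:[0,1)\to\mathbb R^N$ be finitely many centered functions in $\mathcal L_r$, and let $\psi(u)$ be the array of all coordinates of all $\psi_t(u)$. We claim that
$$\mathbb E\Big|\sum_t\psi_t(U_t)\Big|_p^r\le c(r)\int|\psi(u)|_p^r\,du.\tag{2.3}$$
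For $r\le2$, apply to each coordinate the inequality $\mathbb E|\sum\zeta_t|^r\le2\sum\mathbb E|\zeta_t|^r$ for independent centered variables [von Bahr and Esseen (1965)]. For $r>2$, Rosenthal's inequality in Hilbert space [see Pinelis (1994)] bounds the left side of (2.3) by
$$c(r)\bigg[\Big(\sum_t\int|\psi_t|_2^2\,du\Big)^{r/2}+\sum_t\int|\psi_t|_2^r\,du\bigg].$$
Each term in brackets is at most $\int|\psi|_2^r\,du$, the first by Jensen's inequality and the second because $|\cdot|_r\le|\cdot|_2$. This proves (2.3).

Next let $J_j$, $j\in A$, be disjoint sets of indices, and restrict $\mathbf i$ to $\prod_{j\in A}J_j$. For $B\subset A$ put
$$G_B=\int\mathbb E\bigg|\Big(\sum_{\mathbf i_{A\setminus B}}\varphi_{\mathbf i}(u_B,U_{\mathbf i_{A\setminus B}})\Big)_{\mathbf i_B}\bigg|_p^r\,du_B.$$
For $j\in A\setminus B$, apply (2.3) to the variables $U_t$, $t\in J_j$, with $u_B$ and all other $U_t$ fixed. This gives $G_B\le cG_{B\cup\{j\}}$. Hence $G_\varnothing\le cG_A$, which proves the lemma for the restricted sum.

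Finally we use the standard device of a random partition. Assign each of $1,\dots,n$ independently and uniformly to one of the sets $J_j$. Each $\mathbf i\in I_A$ lies in $\prod J_j$ with probability $a^{-a}$, where $a=|A|$. The full sum is therefore $a^a$ times an average of restricted sums, and Minkowski's inequality completes the proof. □

The matching lower bounds come from two kinds of noise, random signs and rare large values.

LEMMA 2.2. *Let $A\ne\varnothing$ and $f\in\mathcal L_r(\nu)$. There is an $H\in\mathcal H$, not depending on $n$, with $\bar H=0$, $\|H\|_r=\|f\|_r$ and*
$$\big\|\,|S_Af|_2\big\|_r\le3^k\|TH\|_r.\tag{2.4}$$
*For $r\ge2$ the factor $3^k$ may be omitted. Moreover, if $C_n<\infty$, then*
$$\big\|\,|S_Af|_r\big\|_r\le C_n\|f\|_r.\tag{2.5}$$

PROOF. Let $e_j(u)=\pm1$ according to the $j$th binary digit of $u$, and take $H(\mathbf x,u)=f(\mathbf x)\prod_{j\in A}e_j(u_j)$. Then
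$$TH=\sum_{\mathbf i\in I_A}(S_Af)_{\mathbf i}\prod_{j\in A}e_j(U_{i_j}).$$
The $e_j(U_t)$ are independent random signs, so the products are orthonormal and $\mathbb E[(TH)^2\mid\mathcal G]=|S_Af|_2^2$. For $r\ge2$, Jensen's inequality now gives (2.4) without the factor $3^k$.

A polynomial $Z$ of degree at most $k$ in independent signs satisfies $\mathbb EZ^4\le9^k(\mathbb EZ^2)^2$ [Bonami (1970)]. By Hölder's inequality it also satisfies $(\mathbb EZ^2)^{1/2}\le3^k\mathbb E|Z|$. Used conditionally on $\mathcal G$, this gives (2.4) for every $r$.

For (2.5), let $a=|A|$, $0<\varepsilon<1/k$ and $\Theta_j=[(j-1)\varepsilon,j\varepsilon)$. The function
$$H_\varepsilon(\mathbf x,u)=\varepsilon^{-a/r}f(\mathbf x)\prod_{j\in A}1_{\Theta_j}(u_j)$$
has norm $\|f\|_r$. Let $\Omega_{\mathbf i}$ be the event that $U_{i_j}\in\Theta_j$ for all $j\in A$, while the other $n-a$ variables avoid $\bigcup_{j\in A}\Theta_j$. These events are disjoint and independent of $\mathcal G$, and each has probability $\varepsilon^a(1-a\varepsilon)^{n-a}$. On $\Omega_{\mathbf i}$ we have $TH_\varepsilon=\varepsilon^{-a/r}(S_Af)_{\mathbf i}$. Thus
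$$C_n^r\|f\|_r^r\ge\mathbb E|TH_\varepsilon|^r\ge(1-a\varepsilon)^{n-a}\,\mathbb E|S_Af|_r^r.$$
Let $\varepsilon\to0$. □

When $\mu$ has no atoms, noise can be imitated by rapidly oscillating functions of the design. The underlying fact is mixing in the sense of Rényi (1958).

LEMMA 2.3. *If $\mu$ has no atoms, then $C_n\le C_n(\varnothing)$.*

PROOF. Fix $n$ and assume $C_n(\varnothing)<\infty$. Identify $[0,1)$ with the circle $\mathbb R/\mathbb Z$. Since $\mu$ has no atoms, there is a Borel map $\tau$ for which $\tau(X_1)$ is uniform on the circle. Let $V$ be the vector consisting of $X_1,\dots,X_n$ and all the $W_\pi$.

Let $F$ be bounded and continuous, and let $\chi$ be a nontrivial character of the $n$-torus. Then
$$\mathbb E\big[F(V)\chi(\tau(X_1),\dots,\tau(X_n))^l\big]\to0\quad\text{as }l\to\infty,$$
by the Riemann–Lebesgue lemma applied to $\mathbb E[F(V)\mid\tau(X_1),\dots,\tau(X_n)]$. Consequently
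$$(V,l\tau(X_1),\dots,l\tau(X_n))\to(V,U_1,\dots,U_n)\quad\text{in distribution}.$$

For bounded continuous $H$ put $f_l(\mathbf x)=H(\mathbf x,l\tau(x_1),\dots,l\tau(x_k))$. It follows that $Sf_l\to TH$ in distribution and that $\|f_l\|_r\to\|H\|_r$. Hence
$$\|TH\|_r\le\liminf_l\|Sf_l\|_r\le C_n(\varnothing)\|H\|_r.$$
Such $H$ are dense in $\mathcal H$, and (2.2) extends the bound to all of $\mathcal H$. □

PROOF OF THEOREM 1.2. Taking $H(\mathbf x,u)=f(\mathbf x)$ shows that $C_n(\varnothing)\le C_n$. For $A\ne\varnothing$, the bound $C_n(A)\le C_n$ follows from (2.5) if $r\le2$ and from (2.4) if $r\ge2$.

For the upper bound we use the Hoeffding decomposition in $u$ alone. Let $P_j$ denote integration over $u_j$, and put
$$H_A=\prod_{j\in A}(\mathrm{Id}-P_j)\prod_{j\notin A}P_j\,H.$$
Then $H=\sum_AH_A$, $H_\varnothing=\bar H$ and $\|H_A\|_r\le2^k\|H\|_r$. The function $H_A$ depends only on $\mathbf x$ and $(u_j)_{j\in A}$, and it integrates to zero in each of these $u_j$.

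For $A\neq\varnothing$, apply Lemma 2.1 conditionally on $\mathcal G$, with $\varphi(u)=S_A[H_A(\cdot,u)]$. By Fubini's theorem,
$$\mathbb E|TH_A|^r\le c\int\mathbb E\big|S_A[H_A(\cdot,u)]\big|_p^r\,du\le c\,C_n(A)^r\|H_A\|_r^r.$$
For $A=\varnothing$ the same bound holds by definition. Summing the norms over $A$ proves (1.2).

Now put $f(\mathbf x)=(\int|H(\mathbf x,u)|^r\,du)^{1/r}$, so that $\|f\|_r=\|H\|_r$. The conditional Minkowski inequality gives
$$\mathbb E[|TH|^r\mid\mathcal G]^{1/r}\le\sum_\pi|W_\pi|f(X_\pi).$$
The right side equals $|S_Kf|_1$, so $C_n\le C_n(K)$ when $r=1$. For nonnegative weights it equals $Sf$, so $C_n\le C_n(\varnothing)$. The atomless case is Lemma 2.3. □

PROOF OF THEOREM 1.1. Suppose that (2.1) holds for all $H$. We argue as in the Banach–Steinhaus theorem. The sets
$$\{H\in\mathcal H:\|T_nH\|_r\le l\text{ for all }n\ge l\},\qquad l=k,k+1,\dots,$$
cover $\mathcal H$. They are convex and symmetric, and they are closed by (2.2). By Baire's theorem one of them contains a ball, and hence a ball about the origin. Thus $\limsup C_n<\infty$, and (a) follows from (1.2). For any $g\in\mathcal L_r(\nu)$, (b) is (2.1) with $H(\mathbf x,u)=g(\mathbf x)$, and (c) follows from (2.1) and (2.4).

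Conversely, assume (a)–(c). By (1.2) we have $\limsup C_n<\infty$, so the functions $H$ satisfying (2.1) form a closed subspace of $\mathcal H$. It therefore suffices to treat $H(\mathbf x,u)=g(\mathbf x)e(u)$ with $g$ bounded Lipschitz and $e$ bounded.

In this case $H_A=ge_A$ with $e_A$ bounded. By (b), $TH_\varnothing\to\bar H(\mathbf X)$ in $\mathcal L_r$. For $A\ne\varnothing$, use Lemma 2.1 with the exponent $r'=\max(r,2)$ to get
$$\mathbb E[|TH_A|^r\mid\mathcal G]\le\mathbb E[|TH_A|^{r'}\mid\mathcal G]^{r/r'}\le c\,\sup|e_A|^r\,|S_Ag|_2^r.$$
The expectation of the right side tends to zero by (c). This proves (2.1). □

We next compare (a)–(c) with (i)–(v). Let $M_n=\max_t\sum_{\pi\ni t}|W_\pi|$ be the largest total weight attached to one observation. Directly from the definitions,
$$M_n^2\le Q_n\le kM_nD_n.\tag{2.6}$$
For nonnegative weights we also have
$$M_n\le\sum_{j=1}^k|S_{\{j\}}1|_2.\tag{2.7}$$

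LEMMA 2.4. (1) *Suppose that* (ii) *holds or that $D_n\to1$ in $\mathcal L_r$. Then* (iii) *and* (iv) *imply* (b), *and* (v) *implies* (c).

(2) *If the weights are nonnegative and $S1_B\to1_B(\mathbf X)$ in probability for every Borel set $B$, then* (iii) *holds.*

PROOF. (1) We may assume that $|g|\le1$ and that $g$ is 1-Lipschitz. Then
$$|Sg-g(\mathbf X)|\le\Big|\sum_\pi W_\pi-1\Big|+\varepsilon D_n+2\sum_\pi|W_\pi|1_{\{\|X_\pi-\mathbf X\|>\varepsilon\}},$$
and $|S_Ag|_2\le Q_n^{1/2}$ for $A\ne\varnothing$. This gives convergence in probability. Both quantities are at most $D_n+1$, whose $r$th powers are uniformly integrable from some $n$ on.

(2) Partition $\mathbb R^{dk}$ into countably many Borel sets of diameter at most $\varepsilon$. If $B$ is one of them, then on $\{\mathbf X\in B\}$ the sum in (iii) is at most $S1_{B^c}$, which tends to zero in probability on that event. Finitely many of these events carry all but an arbitrarily small probability. □

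Under (i) and (ii), Hölder's inequality gives
$$\mathbb E|S_Af|_p^r\le\mathbb E\Big(\sum_\pi|W_\pi f(X_\pi)|\Big)^r\le D^{r-1}C\|f\|_r^r.$$
Together with Lemma 2.4, this shows that (i)–(v) imply (a)–(c).

PROOF OF COROLLARY 1.3. By Theorem 1.2, (a) is equivalent to (i$_r$). Sufficiency now follows from Lemma 2.4(1) and Theorem 1.1. Conversely, $r$-consistency gives (b) and (c) for all $g\in\mathcal L_r(\nu)$. The choice $g=1$ yields $D_n\to1$ in $\mathcal L_r$ and, by (2.7) and (2.6), condition (v). Indicator functions yield (iii) by Lemma 2.4(2). □

For Theorem 1.4 we may again assume that $Y_i=\phi(X_i,U_i)$. The weights can now depend on the $U_i$. We keep them fixed as random variables, so that $T$ is still linear in $H$.

The next lemma combines a covering argument of Besicovitch type, the exchange of query and sample points used by Stone (1977), and the iterated maximal function of Jessen, Marcinkiewicz and Zygmund (1935). For earlier uses of differentiation theory in regression, see Devroye (1981).

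LEMMA 2.5. *Let $r>1$. If the weights are monotone and satisfy* (ii), *then $\|TH\|_r\le c(d,k,r)D\|H\|_r$ for all $H\in\mathcal H$.*

PROOF. *Step 1: a maximal inequality.* In this proof, give $X_j^0$ and its mark the index $n+j$, and let $\mathcal N=\{1,\dots,n+k\}$. Put $\rho(t,t')=(\|X_t-X_{t'}\|,|\xi_t-\xi_{t'}|)$, and order such pairs lexicographically. A ball with center $t$ and radius $b\in[0,\infty)^2$ is the set $\{t'\in\mathcal N:\rho(t,t')\le b\}$. For $F\ge0$ on $\mathcal N$, let $\mathcal MF(t)$ be the largest average of $F$ over a ball with center $t$.

Fix $\alpha>0$. For each $t$ with $\mathcal MF(t)>\alpha$, choose a ball about $t$ on which the average exceeds $\alpha$. Go through these balls in order of decreasing radius, and keep a ball if its center lies in no ball kept before. The kept balls cover $\{\mathcal MF>\alpha\}$. If two of them, with centers $t$ and $t'$, contain $v$, then
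$$\rho(t,t')>\max\{\rho(t,v),\rho(t',v)\}.$$

Consider the centers of the kept balls containing $v$. At most two of them satisfy $X_t=X_v$, because any two such centers have marks on opposite sides of $\xi_v$. For two of the others, put $y=X_t-X_v$ and $z=X_{t'}-X_v$, where $\|y\|\le\|z\|$. Then
$$\|z\|\le\|y-z\|\le\|y\|\,\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|+\|z\|-\|y\|.$$
The corresponding unit vectors are thus at least 1 apart, and by comparing volumes there are at most $3^d$ of them.

It follows that $\#\{\mathcal MF>\alpha\}\le(3^d+2)\alpha^{-1}\sum F$. Since also $\mathcal MF\le\max F$, Marcinkiewicz interpolation gives $\sum(\mathcal MF)^r\le c\sum F^r$.

Now define $F$ on $\mathcal N^k$ by $F(\mathbf t)=|H(X_{\mathbf t},U_{\mathbf t})|$ if $\mathbf t$ has distinct entries, and $F(\mathbf t)=0$ otherwise. Let $F^*$ be obtained by applying $\mathcal M$ in each variable in turn, so that $\sum(F^*)^r\le c\sum F^r$. The triples $(X_t,U_t,\xi_t)$, $t\in\mathcal N$, are i.i.d. Hence $F^*(\mathbf t)$ has the same law for all $\mathbf t$ with distinct entries, and $\Gamma:=F^*(n+1,\dots,n+k)$ satisfies
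$$\|\Gamma\|_r\le c\|H\|_r.\tag{2.8}$$

For $\mathbf l\in\{1,2,\dots\}^k$, the indices with $R_j\le l_j$ almost surely lie in a ball about $n+j$ having at most $l_j+k\le(k+1)l_j$ elements. Therefore
$$\sum_{\pi:R(\pi)\le\mathbf l}F(\pi)\le(k+1)^k\,\Gamma\,l_1\cdots l_k.\tag{2.9}$$

*Step 2: level sets of the weights.* For $\alpha>0$ let $\Pi=\{\pi:W_\pi>\alpha\}$. Let $\Lambda$ be the set of $\mathbf l\in\{1,2,\dots\}^k$ such that $\mathbf l\le R(\sigma)$ for some $\sigma\in\Pi$.

Given such $\mathbf l$ and $\sigma$, modify $\sigma$ one coordinate at a time. If $R_j(\sigma_j)\ge l_j+k$, replace $\sigma_j$ by an index whose rank $R_j$ lies in $[l_j,l_j+k)$ and which differs from the other $k-1$ current entries. By monotonicity the resulting tuple $\pi$ belongs to $\Pi$, and $l_j\le R_j(\pi_j)<l_j+k$ for all $j$. Hence $\#\Lambda\le k^k\#\Pi$.

Partition $\{1,2,\dots\}^k$ into the dyadic boxes $\Delta=\prod_j[2^{b_j},2^{b_j+1})$. By (2.9), the sum of $F(\pi)$ over $R(\pi)\in\Delta$ is at most $(2k+2)^k\Gamma\,\#\Delta$. If $\Delta$ meets $\Lambda$, then $(\lceil l_j/2\rceil)_j\in\Lambda$ for every $\mathbf l\in\Delta$. So the boxes meeting $\Lambda$ contain at most $2^k\#\Lambda$ points in all, and
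$$\sum_{\pi\in\Pi}F(\pi)\le(4k(k+1))^k\,\Gamma\,\#\Pi.$$
Integration over $\alpha$ gives $|TH|\le\sum_\pi W_\pi F(\pi)\le c\,\Gamma D_n$. The lemma follows from (2.8). □

PROOF OF THEOREM 1.4. By Lemma 2.5 and density, it is enough to prove (2.1) for $H(\mathbf x,u)=g(\mathbf x)\prod_je_j(u_j)$. Here $g$ is bounded Lipschitz, $|e_j|\le1$, and each $e_j$ is either centered or identically 1. By (ii), convergence in probability suffices.

By (ii) and (iii), $TH-g(\mathbf X)Z_n\to0$ in probability, where
$$Z_n=\sum_\pi W_\pi\prod_je_j(U_{\pi_j}).$$
If every $e_j$ equals 1, then (iv) completes the proof. Otherwise $\bar H=0$ and, say, $e_1$ is centered.

List the indices as $t_1,\dots,t_n$ in order of increasing $R_1$. The ranks are independent of the $U_t$, so the variables $e_1(U_{t_v})$ are i.i.d. and centered. By the strong law of large numbers, for each $\varepsilon>0$ the sequence
$$B_n=\max_{0\le l\le n}\Big(\Big|\sum_{v\le l}e_1(U_{t_v})\Big|-\varepsilon l\Big)$$
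is bounded in probability.

Fix $\pi_2,\dots,\pi_k$ and delete them from the list. The sum of the first $l$ remaining terms is at most $\varepsilon l+B_n+2k$ in absolute value. The weights are nonincreasing as $\pi_1$ runs through the remaining list, whose first member is one of $t_1,\dots,t_k$. Summation by parts gives
$$\Big|\sum_{\pi_1}W_\pi e_1(U_{\pi_1})\Big|\le\varepsilon\sum_{\pi_1}W_\pi+(B_n+2k)\sum_{\pi_1\in\{t_1,\dots,t_k\}}W_\pi.$$
Summing over $\pi_2,\dots,\pi_k$, we find $|Z_n|\le\varepsilon D+(B_n+2k)kM_n$. By (v) and (2.6), $M_n\to0$ in probability. Since $\varepsilon$ is arbitrary, $Z_n\to0$ in probability. □

The weights (1.3) are monotone and satisfy (ii) and (iv). They satisfy (v) by (2.6), because $M_n\le\sum_j(\kappa_j-k+1)^{-1}$. They satisfy (iii) because $\kappa_j/n\to0$, whereas the fraction of the sample within $\varepsilon$ of $X_j^0$ almost surely has a positive limit. We close the section with the examples announced in Section 1.

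EXAMPLE 2.6. Let $W^0$ be the weights (1.3) with $\kappa_j=\lceil\sqrt n\rceil$. Put $W_\pi=W_\pi^0+n^{-\beta k}\epsilon_\pi$, where $1/2<\beta<1$ and the $\epsilon_\pi$ are independent random signs included in $\xi$. Let $r>1$. By Theorems 1.4 and 1.1, $W^0$ satisfies (a)–(c) for every $\mu$.

Write $S'_A$ for the arrays formed from the added term. For every $A$, Khintchine's inequality for vector sums gives
$$\mathbb E|S_A'f|_2^r\le c\,\mathbb E\Big(n^{-2\beta k}\sum_\pi f(X_\pi)^2\Big)^{r/2}\le c\,n^{kr(1/2-\beta)}\|f\|_{\max(r,2)}^r.$$
So $W$ satisfies (b) and (c), and also (a) if $r\ge2$. For $r<2$,
$$\mathbb E|S_A'f|_r^r\le\frac{n!}{(n-k)!}\,n^{-\beta kr}\|f\|_r^r,$$
with equality when $A=K$. Hence $W$ is universally $r$-consistent exactly when $r\ge1/\beta$.

On the other hand, $D_n$ is of order $n^{k(1-\beta)}$, so (i) and (ii) fail. Condition (iii) fails unless $\mu$ is a point mass. Finally, $W^0_\pi=0$ for all but $o(n^k)$ tuples, so $Q_n\ge cn^{2k-1-2\beta k}$ for large $n$. Thus (v) fails as well if $k\ge2$ and $\beta<3/4$.

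EXAMPLE 2.7. Let $\mu$ be a point mass and fix $A\ne\varnothing$. Take disjoint blocks $J_1,\dots,J_k$ of $b=2\lfloor n/(2k)\rfloor$ consecutive indices. Start from the constant weights $(n-k)!/n!$, and for $\pi\in J_1\times\dots\times J_k$ add
$$b^{-(k-|A|)}\prod_{j\in A}(-1)^{\pi_j}b^{-\beta}.$$
The array $S'_B1$ formed from the added term vanishes unless $B\supset A$. In that case, for $q\ge1$,
$$|S_B'1|_q=b^{|A|(1/q-\beta)-|B\setminus A|(1-1/q)}.$$
If $1<r<2$ and $\beta$ is slightly below $1/r$, the only requirement of Theorem 1.1 that fails is (a) for the set $A$. If $r\ge2$ and $\beta=1/2$, the only one that fails is (c) for the set $A$.

EXAMPLE 2.8. Let $d=1$, and use (1.3) with
$$\kappa_j=\big\lceil\min\{\max(3n|X_j^0|,n^{1/2}),\,n^{3/4}\}\big\rceil$$
for large $n$. These probability weights are universally $r$-consistent for every $r>1$.

Let $\mu$ be uniform on $[0,1]$ and $f_n(\mathbf x)=1_{\{x_1\le n^{-1/2}\}}$. Condition on $X_1^0=x\in[n^{-1/2},n^{-1/4}/3]$, so that $3nx\le\kappa_1\le4nx$. With probability tending to 1, uniformly in $x$, the interval $[0,2x]$ contains at most $3nx$ observations and $[0,n^{-1/2}]$ contains at least $\sqrt n/2$. Each of the latter then has $R_1\le\kappa_1$, and for large $n$ the tuples beginning with it have total weight at least $1/(2\kappa_1)$.

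On this event $Sf_n\ge1/(16x\sqrt n)$. Integrating over $x$ gives $\mathbb ESf_n\ge c(\log n)\,\mathbb Ef_n(\mathbf X)$. So (i) fails, and by Theorems 1.1 and 1.2 the weights are not 1-consistent at $\mu$.

**3. Nonparametric discrimination.** Let $h$ take finitely many values, and let $\mathbf Y$ be the unobserved responses belonging to $\mathbf X$. The plug-in rule predicts $h(\mathbf Y)$ by a value $y$ which maximizes $\sum_\pi W_\pi1_{\{h(Y_\pi)=y\}}$. Denote its error probability by $L_n$ and the Bayes risk by $L^*$.

Stute [(1994), Theorem 3.1] showed that consistent weights give $L_n\to L^*$. In the other direction, Zakai and Ritov (2009) showed in degree one that consistent learning rules must be local in an abstract sense. For nonnegative weights we obtain an explicit equivalence. A positive common factor does not affect the rule, so we normalize the weights.

THEOREM 3.1. *Fix $\mu$, and let $W_\pi\ge0$ and $\sum_\pi W_\pi=1$. The following are equivalent.*

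(1) *$L_n\to L^*$ for every law with first marginal $\mu$ and every finite-valued $h$.*

(2) *$m_n(\mathbf X)\to m(\mathbf X)$ in probability for every such law and every bounded $h$.*

(3) *Conditions* (iii) *and* (v) *hold, and*
$$\lim_{\delta\to0}\ \sup_n\ \sup_{\nu(B)\le\delta}\mathbb E\sum_\pi W_\pi1_B(X_\pi)=0.\tag{3.1}$$

PROOF. Terms of $TH$ with disjoint tuples are independent given $\mathcal G$. Hence
$$\mathbb E(TH-S\bar H)^2\le\sup|H|^2\,\mathbb EQ_n,\qquad\text{where }Q_n\le1.\tag{3.2}$$

Assume (3), and let $|H|\le1$ and $\varepsilon>0$. By density and (3.1), there is a Lipschitz function $g$ with $|g|\le1$ and $\|g-\bar H\|_1\le\varepsilon$ such that the set $B=\{|g-\bar H|>\varepsilon\}$ satisfies $\sup_n\mathbb ES1_B\le\varepsilon$. Then $\mathbb E|S\bar H-Sg|\le3\varepsilon$. Also $Sg\to g(\mathbf X)$ in $\mathcal L_1$, by Lemma 2.4. Thus $S\bar H\to\bar H(\mathbf X)$ in $\mathcal L_1$, and (3.2) gives (2).

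Statement (2) implies (1), because $L_n-L^*$ is at most the sum over $y$ of the mean absolute errors for the kernels $1_{\{h=y\}}$.

Assume (1). Consider the binary kernels $H(\mathbf x,u)=1_{\{u_j<\eta(\mathbf x)\}}$ with $0\le\eta\le1$, for which $\bar H=\eta$. The rule predicts 1 if $TH>1/2$ and 0 if $TH<1/2$. If $|\eta-1/2|\ge\delta>0$ everywhere, it disagrees with the Bayes rule with probability at most $(L_n-L^*)/(2\delta)$, which tends to zero.

First take $\eta\equiv1/2+\delta$, where $0\le\delta<1/2$, and write $Z^\delta=TH$. Then $\mathbb EZ^\delta=1/2+\delta$, and for $\delta>0$ we have $\mathbb P(Z^\delta<1/2)\to0$. Hence
$$\mathbb E|Z^\delta-\tfrac12-\delta|=2\,\mathbb E(\tfrac12+\delta-Z^\delta)^+\le2\delta+o(1).$$
Since $\mathbb E|Z^\delta-Z^0|=\delta$, we get $\limsup\mathbb E|Z^0-1/2|\le4\delta$ for every $\delta>0$. As $Z^0$ is bounded, it follows that
$$\mathbb E|S_{\{j\}}1|_2^2=4\,\mathbb E(Z^0-\tfrac12)^2\to0.$$
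This holds for each $j$, so (2.7) and (2.6) give (v).

Next let $B$ be a Borel set and $0<\delta<1/2$. Take $\eta=1$ on $B$ and $\eta=1/2-\delta$ elsewhere. Then $\mathbb P(\mathbf X\notin B,\ TH>1/2)\to0$. By (3.2) and (v),
$$TH=\tfrac12-\delta+(\tfrac12+\delta)S1_B+o_{\mathbb P}(1).$$
Hence $\mathbb P(\mathbf X\notin B,\ S1_B>4\delta)\to0$ for every $\delta$. Applying this to $B^c$ as well, we find that $S1_B\to1_B(\mathbf X)$ in probability. Lemma 2.4(2) now gives (iii).

Finally, the probability measures $B\mapsto\mathbb ES1_B$ are absolutely continuous with respect to $\nu$, and they converge on every Borel set. By the Vitali–Hahn–Saks theorem they are uniformly absolutely continuous, which is (3.1). □
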